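# Weak Variants Cannot Distinguish Feedback from Personalized Causal Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Root causal inference looks for the genes at which disease begins, so it presupposes that a patient's genes can be ordered. When the variants of two genes each affect the other gene, either the genes form a feedback loop or their order differs between patients. We ask when variant and expression data can separate these explanations. We prove that every linear Gaussian feedback network whose summed trans-effects lie below a universal constant has exactly the distribution of a population in which no patient has feedback. The constant does not depend on the number of genes, variants or cycles. For two genes with uncorrelated residuals, we derive the smallest compatible fraction of patients with feedback in closed form. With equal trans-effects, it is zero up to 1.09 standard deviations. For polygenic effects of variance $h^2$, establishing feedback takes $\exp(\Theta(1/h^2))$ samples, although order $1/h^2$ samples detect effects in both directions.

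## 1 Introduction

Genetic variants perturb gene expression and thereby reveal causal order. Strobl and Gamazon use this fact in Transcriptome-Wide Root Causal Inference (TWRCI) [1]. They assume that each variant has one direct target, recover a directed acyclic graph (DAG) over the genes, and weight its vertices by patient-specific root causal effects. Among their limitations, they note that the true graph may contain cycles and that its edges may vary between patients.

We ask whether data can tell these two departures apart. The difference matters for root causal analysis. If the graph merely varies, every patient still has a causal order. Under feedback, no such order exists.

Work on mixtures of DAGs takes acyclicity within each component as given [2–4]. Work on cyclic graphs and bidirectional Mendelian randomization starts instead from a shared system of equations [5–7]. Masten lets the coefficients of simultaneous equations vary between individuals but retains linearity [8].

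The closest work comes from quantum foundations, where *causal inequalities* test whether parties with private inputs could have acted in a random order [9–11]. That work describes the attainable distributions as polytopes for finitely many outcomes and computes their facets in small cases. We borrow one such inequality. Our main task is the converse: constructing random orders for arbitrarily many genes with continuous outcomes and unbounded likelihood ratios.

This paper establishes three results:

1. Acyclic patients exactly reproduce every linear Gaussian network with small summed trans-effects, regardless of its size. No $\ell_p$ norm with $p>1$ can replace the sums.
2. A closed formula gives the sharp lower bound on the prevalence of feedback between two genes with uncorrelated residuals.
3. Pooling many weak variants makes feedback detectable, but only at an exponential sample size.

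As an example, let one gene activate a second, which represses the first. Give each gene one diploid variant that shifts the other gene by half a standard deviation, with uncorrelated residuals. A moderate study detects both shifts. Yet 18 patient subtypes, each following a DAG with independent errors, can match the distribution to any desired accuracy.

## 2 Results

### 2.1 Setup

Let $X_i$ be the expression level of gene $i$ and $S_i$ the genotype of the variants that directly cause it. Every variant has one direct target, as in TWRCI. We assume that this annotation is known and that expression is measured without error.

Patients may differ in their graphs and mechanisms. The *feedback fraction* is the smallest proportion of patients with a cyclic graph that is compatible with the distribution of $X$ given $S$. Data can establish feedback only if this number is positive.

We evaluate the feedback fraction when all patients in truth share one linear Gaussian network. The *trans-effect* $d_{ij}$ is the range of the effect of $S_j$ on $X_i$, in units of the noise specific to gene $i$ (Methods 4.1).

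### 2.2 Acyclic patients reproduce feedback networks of any size

Suppose that, within each strongly connected component, the trans-effects entering any gene sum to at most $1/40$, and so do those leaving it. Then the feedback fraction is zero (Theorem 1). Cis-effects and effects between components can be arbitrarily large.

The two distributions are equal, so larger samples do not help. They remain equal after adding a downstream phenotype, batch effects or Poisson measurement error.

Matching the means would be easy: order the genes at random and double every effect that points forward. The difficulty is to match the entire joint distribution. Small errors accumulate over a transcriptome, and an extreme expression value can almost reveal a genotype even when the effect is weak. Our construction handles the most informative outcomes last and reserves probability for them in advance.

### 2.3 Two genes have an exact detection boundary

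Use $X_1$ to guess which of two equally likely genotypes $S_2$ has, and use $X_2$ to guess $S_1$ likewise. In an acyclic patient, the earlier gene carries no information about the later gene's variants. Both guesses are therefore correct at most half of the time [10].

We prove that this one test is complete for two genes with uncorrelated Gaussian residuals. With $\Phi$ the standard normal distribution function, the feedback fraction equals

$$\max\{0,\;2\Phi(d_{12}/2)\,\Phi(d_{21}/2)-1\}\tag{1}$$

for any number of variants per gene (Theorem 2). When every patient has the loop, the data therefore guarantee only the following:

| Common trans-effect | $\le 1.089$ | 1.5 | 2 | 4 |
|---|---|---|---|---|
| Feedback fraction | 0 | 0.20 | 0.42 | 0.91 |

### 2.4 Polygenic effects require exponentially many samples

Many weak variants can jointly produce a large trans-effect, but only in patients with extreme genotypes. If each gene has a polygenic effect of variance $h^2$, a valid test of acyclicity needs $\exp(\Theta(1/h^2))$ patients (Theorem 3). Applying the guessing test to the extreme patients attains this order.

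## 3 Discussion

Weak effects in both directions can rule out a shared DAG without showing that any patient has a cycle. An extension of TWRCI to patient-specific graphs must therefore take its position on feedback from assumptions or from stronger perturbations.

Linearity within patients is one such assumption. Suppose $X=\alpha+\Delta S$, with square-integrable patient-specific $(\alpha,\Delta)$ and allele counts $S_j\in\{0,1,2\}$. The first difference of $\mathbb E(X_i\mid S)$ in $S_j$ is $\mathbb E\Delta_{ij}$, and the second difference of $\mathbb E(X_i^2\mid S)$ is $2\mathbb E\Delta_{ij}^2$. The data then identify $\mathrm{Var}(\Delta_{ij})$ and can show that every patient has both effects. Below our thresholds, that conclusion depends on the assumed linearity.

Our results have limitations. The constant $1/40$ is not optimized, and we know only that the best constant lies between $1/40$ and $1.09$. Large regulatory components may exceed it. With correlated residuals, we prove only that Equation (1) is an upper bound. Finally, the constructed mechanisms show what data cannot exclude and are not proposed as biology.

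Overall, an acyclic population can imitate weak feedback exactly, across arbitrarily many genes.

## 4 Methods

### 4.1 Causal Modeling of Patients and Feedback

Let $V=\{1,\dots,m\}$ index the genes. Each $S_i$ takes values in a finite set $\mathcal S_i$. We allow any linkage disequilibrium under which all genotypes have positive probability, so the data determine the law $P(\cdot\mid s)$ of $X$ given $S=s$.

A *population* consists of a latent patient variable $U$ independent of $S$, a directed graph $\mathbb G_U$ and equations

$$X_i=f_i\big(\mathrm{Pa}_{\mathbb G_U}(X_i),\,S_i,\,U\big),\qquad i\in V,$$

that have a unique solution for every $S$ and $U$. The feedback fraction $\mathrm{FF}(P)$ is the infimum of $\mathbb P(\mathbb G_U\text{ has a cycle})$ over populations that generate $P$.

A *linear Gaussian network* is

$$X=BX+\theta(S)+E,\qquad \theta(S)=\big(\theta_1(S_1),\dots,\theta_m(S_m)\big).\tag{2}$$

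Here $B$ has zero diagonal, $A=(I-B)^{-1}$ exists, and $E$ is a centered nonsingular Gaussian vector independent of $S$. Its entries may be correlated.

Choose any $\sigma_i>0$ such that $\mathrm{Cov}(X\mid S)-\mathrm{diag}(\sigma_i^2)$ is positive semidefinite. The trans-effects are

$$d_{ij}=|A_{ij}|\,(\max\theta_j-\min\theta_j)/\sigma_i,\qquad i\ne j.$$

We write $\phi$ for the standard normal density.

### 4.2 Orderable Kernels

A *kernel* on a set of genes assigns a finite nonnegative measure on their outputs to each of their genotypes. It *respects an order* if, for every $l\ge0$, its marginal on the first $l$ genes depends only on the genotypes of those genes. The case $l=0$ means that its mass is constant. A kernel is *orderable* if it is a sum of kernels that each respect some order.

By this definition, the following operations preserve orderability:

- forming a countable sum with finite mass;
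- appending a last gene, drawn from any distribution given all genotypes and earlier outputs;
- randomly transforming each output separately, using only that gene's genotype;
- adding an independent random vector.

Our first lemma converts orderable kernels into populations. It uses the ability of a continuous variable to encode its instrument, which also underlies [12]. All proofs appear in Section 5.

**Lemma 1.** *Let each $P(\cdot\mid s)$ have a density on $\mathbb R^m$.*

*(a) If $P$ is orderable, a population whose graphs are all directed paths generates it.*

*(b) An orderable $P$ is also a total variation limit of mixtures of at most $m!\prod_i|\mathcal S_i|$ DAG models, each with independent errors and one direct target per variant.*

*(c) If $m=2$ and $P\ge Q$ for an orderable $Q$ of mass $\alpha$, then $\mathrm{FF}(P)\le1-\alpha$.*

The next lemma restates the guess-your-neighbor's-input inequality of [10].

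**Lemma 2.** *Draw $S_1,\dots,S_m$ independently. For $i\ne j$, let $\epsilon_i(S_i)$ and $\epsilon_j(S_j)$ be fair signs. Guess $\epsilon_j$ from $(X_i,S_{-j})$ and $\epsilon_i$ from $(X_j,S_{-i})$. Both guesses are correct with probability at most $(1+\mathrm{FF}(P))/2$.*

### 4.3 Networks of Arbitrary Size

We first treat genes that output strings of signs. The proof represents dependence by random lists of sources, as in Kalikow decompositions [13]. Its reserve of probability is inspired by Shearer's construction for the local lemma [14].

**Lemma 3.** *Let $\pi$ be a distribution on $\{0,1,2,\dots\}$ with*

$$\sum_{n\ge1}4^n\pi_n\le\pi_0/2.\tag{3}$$

*Let $w_{ij}\ge0$, $i\neq j$, have row and column sums at most $1/3$, and let $\xi_{ij}:\mathcal S_j\to[-1,1]$. Given $s$, each gene $i$ independently draws a length from $\pi$ and outputs that many independent signs with mean $\sum_{j\ne i}w_{ij}\xi_{ij}(s_j)$. The resulting kernel is orderable.*

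A rejection sampler of the kind used in Bernoulli factories [15] then turns strings into Gaussian variables.

**Lemma 4.** *Let $\beta=3/80$. There are a distribution $\pi$ satisfying (3) and a randomized map from strings to $\mathbb R$ with the following property. For every $|\mu|\le\beta$, a string of $n\sim\pi$ independent signs with mean $\mu/\beta$ is mapped to $\mathcal N(\mu,1)$.*

**Theorem 1.** *Suppose that every strongly connected component $K$ of the network (2) satisfies*

$$\sum_{j\in K\setminus i}d_{ij}\le\frac1{40}\quad\text{and}\quad\sum_{j\in K\setminus i}d_{ji}\le\frac1{40}\qquad\text{for all }i\in K.$$

*Then $P$ is orderable. Hence a population with only acyclic patients generates $P$ exactly.*

The sums cannot be replaced by $\ell_p$ norms with $p>1$.

**Proposition 1.** *There are networks (2) on $m$ genes with $\mathrm{FF}(P)\ge1-1/m$ such that, for every $p>1$, all row and column sums of $d_{ij}^{\,p}$ tend to zero as $m\to\infty$.*

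### 4.4 The Exact Feedback Fraction of Two Genes

We decide which gene comes first by comparing random ranks, as in reduced-form auctions [16]. The ranks must leave the winner's expression independent of the other genotype.

**Lemma 5.** *Let $a>0$ and $r>1$ satisfy $\Phi(a)^r\ge1/2$. Define*

$$\nu(x)=r\,\Phi(a+|x|)^{r-1}\phi(a+|x|),$$

*which has integral $2(1-\Phi(a)^r)$. For every $|\mu|\le a$, we can couple $Z\sim\mathcal N(\mu,1)$ with $T$ uniform on $[0,1]$ so that, almost everywhere,*

$$\nu(x)\le\phi(x-\mu)\,\mathbb E(rT^{r-1}\mid Z=x).$$

**Theorem 2.** *For a network (2) with two genes, $\mathrm{FF}(P)$ is at most the quantity in (1). Equality holds if $\mathrm{Cov}(X\mid S)=\mathrm{diag}(\sigma_1^2,\sigma_2^2)$.*

The equality case includes the negative feedback loop $B_{12}=-B_{21}$ with independent errors of equal variance.

### 4.5 Sample Complexity

Fix $B$ and $\mathrm{Cov}(E)$, with $A_{ij}A_{ji}\ne0$ for some $i\ne j$. Give every gene $k$ variants, all independent fair signs. Let its genetic effect be $h/\sqrt k$ times their sum, which has variance $h^2$.

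Let $N^*$ be the smallest number of independent patients for which some test rejects with probability at least $0.95$ under this network and at most $0.05$ under every acyclic population.

**Theorem 3.** *There are $c,C>0$, depending only on $B$ and $\mathrm{Cov}(E)$, such that the following hold for $0<h\le c$:*

*(a) $N^*\ge e^{c/h^2}$ for all $k$, and $N^*=\infty$ if $k\le c/h^2$.*

*(b) $N^*\le e^{C/h^2}$ if $k\ge C/h^2$.*

## 5 Supplementary Materials

### 5.1 Proofs

**Proof of Lemma 1.** (a) Write $P=\sum_\tau P_\tau$, where $P_\tau$ respects the order $\tau$. Draw $\tau$ with probability equal to the mass of $P_\tau$, and number the genes in that order. Since $P_\tau\le P$, the normalized $P_\tau$ factors into conditional densities $p_l(x_l\mid x_{<l},s_{\le l})$.

For $l=1,\dots,m$ and every genotype prefix $s_{\le l}$, draw a value $x_l(s_{\le l})$ from $p_l$, given the values already drawn along that prefix. Use independent randomness for different prefixes. Let $U$ record $\tau$ and all these values.

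The finitely many values are almost surely distinct, so $X_{l-1}$ and $U$ determine $S_{<l}$. Thus $X_l=x_l(S_{\le l})$ is a function of $(X_{l-1},S_l,U)$, and $X$ has law $P$.

(b) Partition $\mathbb R$ into cells of length $\varepsilon$, and split each cell of gene $i$ into $|\mathcal S_i|$ equal parts. Identify $\mathcal S_i$ with the integers modulo $|\mathcal S_i|$. A subtype consists of $\tau$ and independent uniform shifts $R_i\in\mathcal S_i$.

Gene $i$ draws its cell from the conditional distribution under $P_\tau$, given its genotype and the earlier cells and genotypes. It then draws a uniform point in part $s_i+R_i$ of that cell. Later genes can read both the cell and $s_i$ from $X_i$, so each subtype is a DAG model with independent errors.

Averaging over subtypes gives the density of $P$ averaged over cubes of side $\varepsilon$. This converges to the density of $P$ in $L^1$ as $\varepsilon\to0$.

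(c) Realize a fraction $\alpha$ of patients by applying (a) to $Q/\alpha$. For each remaining patient, draw $x(s)$ independently from $(P-Q)(\cdot\mid s)/(1-\alpha)$ for every $s$. Either coordinate of $x(s)$ almost surely determines $s$.

Let gene 1 decode a genotype $s'$ from $X_2$, using a fixed default if necessary, and output $x_1(S_1,s'_2)$. Define gene 2 symmetrically. In any solution, $X_1$ carries the true $S_1$ and $X_2$ carries the true $S_2$. The unique solution is therefore $x(S)$. $\square$

**Proof of Lemma 2.** Fix an acyclic patient with, say, $i$ before $j$ in a topological order. Then $(X_i,S_{-j})$ is independent of $\epsilon_j$, so that guess succeeds with probability $1/2$. If a fraction $f$ of patients is cyclic, joint success has probability at most $f+(1-f)/2$. Take the infimum over populations. $\square$

**Proof of Lemma 3.** Put $w_{i0}=1-\sum_{j\in V\setminus i}w_{ij}\ge2/3$ and $\xi_{i0}=0$. Gene $i$ can generate a sign by choosing a *source* $j$ with probability $w_{ij}$ and returning $c=\pm1$ with probability $(1+c\,\xi_{ij}(s_j))/2$.

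*Step 1: intermediate kernels.* A *plan* on $W\subseteq V$ gives each $i\in W$ a list $(j_{i1},\dots,j_{in_i})$ of sources from $\{0\}\cup(W\setminus i)$, where $n_i\ge0$. A gene is *idle* if its list is empty and it appears in no list.

Let $\kappa_n=\sum_{l>n}4^l\pi_l$. For a vector $t$ of nonnegative integer thresholds, give the plan the weight

$$\prod_{i\in W}\Big(\pi_{n_i}\prod_{l=1}^{n_i}w_{ij_{il}}\Big)\prod_{i\text{ idle}}\Big(1-\frac{\kappa_{t_i}}{\pi_0}\Big).$$

By (3), every idle factor lies in $[1/2,1]$.

Call gene $i$ *muted* if $n_i>t_i$. A muted gene outputs the empty string, while every other gene generates signs from its list. Let $Q_t^W(z\mid s_W)$ be the sum over plans of the weight times the probability of output $z$.

Start at $t=0$ and raise the coordinates by one in cyclic order. We show by induction along this sequence that every $Q_t^W$ is orderable, and that each increment is orderable. At $t=0$ all outputs are empty and the weights do not involve $s$, so the claim holds.

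*Step 2: one increment.* Suppose $t'$ arises by raising $t_u$ from $n-1$ to $n$. All other thresholds are then at most $n$. Nothing changes if $u\notin W$, so assume $u\in W$ and put $D=Q_{t'}^W-Q_t^W$. Only two kinds of plans contribute to $D$.

- Plans with $u$ idle correspond bijectively to plans on $W\setminus u$. Each gains $\kappa_{n-1}-\kappa_n=4^n\pi_n$ times the weight of the corresponding plan.
- Plans with $n_u=n$ keep their weights, but $u$ now outputs a nonempty string. Let $M(z_{-u}\mid s_W)$ be their total contribution to the marginal of the other outputs. This marginal does not change.

It follows that

$$\sum_{z_u}D(z\mid s_W)=4^n\pi_n\,Q_t^{W\setminus u}(z_{-u}\mid s_{W\setminus u}).\tag{4}$$

Moreover, $D\ge0$ when $z_u$ is nonempty, and $D=4^n\pi_nQ_t^{W\setminus u}-M$ when $z_u$ is empty. It therefore suffices to prove

$$M\le4^n\pi_n\,Q_t^{W\setminus u}.\tag{5}$$

Given (5), $D$ is nonnegative, and (4) shows that it arises by appending $u$ last to an orderable kernel.

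*Step 3: proof of (5).* Map each plan with $n_u=n$ to a plan on $W\setminus u$ by three operations:

1. Delete the list of $u$.
2. Empty the list of each muted gene whose list contains $u$.
3. Replace $u$ by $0$ in the lists of unmuted genes.

Idle genes remain idle. A newly idle gene either had its list emptied or appeared in a deleted or emptied list. We can thus bound the change in idle factors by charging a factor 2 for each emptied gene and for each removed entry other than $0$ or $u$. Including this charge, a removed entry of gene $i$ has total weight at most

$$w_{i0}+2\sum_{j\in V\setminus i}w_{ij}\le4/3.$$

Fix an image plan, an output $z_{-u}$ and a genotype. The preimages together contribute at most the image's contribution times the product of the following factors.

- The list of $u$ gives $\pi_n(4/3)^n$.
- A gene $i$ with a nonempty unmuted list in the image has at most $n$ entries, and each entry $0$ may have been $u$. Such a replacement multiplies the contribution by $w_{iu}(1+c\,\xi_{iu})/w_{i0}\le3w_{iu}$. This gene gives at most $(1+3w_{iu})^n$.
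- A gene $i$ with an empty list in the image may have had a muted list containing $u$. Marking one occurrence of $u$ and using (3), this gene gives at most
$$1+\frac2{\pi_0}\sum_{l\ge1}\pi_l\,l\,w_{iu}(4/3)^{l-1}\le1+w_{iu}.$$
- A gene that is muted in the image is unchanged and gives 1.

The product is at most

$$\pi_n(4/3)^n\exp\Big(3n\sum_{i\ne u}w_{iu}\Big)\le\pi_n(4e/3)^n\le4^n\pi_n.$$

Summing over image plans proves (5).

*Step 4: the limit.* As the thresholds grow, the weight of each plan on $V$ increases to its probability, and the plan eventually has no muted gene. By dominated convergence, $Q_t^V$ tends pointwise to the kernel in the lemma. That kernel is thus the sum of $Q_0^V$ and countably many orderable increments, with total mass one. $\square$

**Proof of Lemma 4.** In each round, propose $x$ from the density proportional to $\phi(x)e^{\beta|x|}$ and draw $L\sim\mathrm{Pois}(2\beta|x|)$. Read $L$ fresh signs, and accept if all equal $\mathrm{sign}(x)$.

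The number of disagreeing signs is Poisson with mean $\beta|x|-\mu x$. Acceptance therefore has probability $e^{-\beta|x|+\mu x}$, and the first accepted proposal has law $\mathcal N(\mu,1)$.

A round with $L=0$ always accepts. Let $n$ be the sum of the counts up to the first such round, and let $\pi$ be its law. Neither the proposals nor the counts involve $\mu$. Given a string of length $n$, draw them from their conditional law given $n$ and run the procedure. This defines the map.

For a standard normal $Z$, put

$$\eta=\mathbb E\big(4^L1_{L\ge1}\big)=\frac{\mathbb Ee^{7\beta|Z|}-\mathbb Ee^{-\beta|Z|}}{\mathbb Ee^{\beta|Z|}}.$$

For $a\ge0$ we have $\mathbb Ee^{a|Z|}=2e^{a^2/2}\Phi(a)\le e^{a^2/2}(1+0.8a)$, which is below $1.26$ at $a=7\beta$. Also $\mathbb Ee^{-\beta|Z|}\ge1-\beta>0.96$. Hence $\eta<1/3$. Summing over the number of rounds gives

$$\sum_{n\ge1}4^n\pi_n=\pi_0\,\frac{\eta}{1-\eta}\le\frac{\pi_0}2.\qquad\square$$

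**Proof of Theorem 1.** For distinct $i,j$ in a component $K$, center $A_{ij}\theta_j(s_j)/\sigma_i$ at the midpoint of its range. Write the result as $(d_{ij}/2)\,\xi_{ij}(s_j)$ with $|\xi_{ij}|\le1$. The weights $w_{ij}=d_{ij}/(2\beta)$ have row and column sums at most $1/3$.

By Lemmas 3 and 4, independent variables

$$Z_i\sim\mathcal N\Big(\sum_{j\in K\setminus i}\frac{d_{ij}}2\,\xi_{ij}(s_j),\,1\Big),\qquad i\in K,$$

have an orderable kernel. Take the product over components, and concatenate their orders topologically.

The matrix $A$ is block triangular in this ordering. Hence $X_i$ can be represented as $\sigma_iZ_i+g_i(s)+H_i$, where $g_i$ involves only $s_i$ and the genotypes of earlier components. The vector $H$ is an independent Gaussian with covariance $\mathrm{Cov}(X\mid S)-\mathrm{diag}(\sigma_i^2)$.

This transformation preserves every concatenated order, so $P$ is orderable. Lemma 1(a) completes the proof. $\square$

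**Proof of Proposition 1.** Let all off-diagonal entries of $B$ equal $1/m$, so that those of $A$ are equal and positive. Choose $\mathrm{Cov}(E)$ so that $\mathrm{Cov}(X\mid S)=I$, and take $\sigma_i=1$. Scale the genetic effects so that every $d_{ij}$ equals $d=4\sqrt{\log m}/(m-1)$. Then $(m-1)d^p\to0$ for $p>1$.

In any population generating $P$, select a root vertex for each acyclic patient. Let $\lambda_i$ be the fraction of all patients for whom $i$ is selected. In these patients, $X_i$ does not depend on $S_{-i}$.

Changing $S_{-i}$ can shift the unit-variance Gaussian law of $X_i$ by $(m-1)d$. The two laws share a component of mass $\lambda_i$, so

$$\lambda_i\le2\Phi\big(-(m-1)d/2\big)\le e^{-(m-1)^2d^2/8}=m^{-2}.$$

At most a fraction $1/m$ of patients is therefore acyclic. $\square$

**Proof of Lemma 5.** We use two published facts.

- The ratio $\lambda=\phi/\Phi$ is strictly decreasing and convex [17].
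- Suppose that integrable variables $Y,Y'$ have quantile functions satisfying $\int_{1-u}^1q_Y\le\int_{1-u}^1q_{Y'}$ for all $u\in[0,1]$. Then they can be coupled so that $Y\le\mathbb E(Y'\mid Y)$ [18].

For $t\ge0$, let $F(t)=\Phi(a+t)^r+\Phi(a-t)^r$. Its derivative has the sign of

$$g(t)=(r-1)\log\frac{\Phi(a+t)}{\Phi(a-t)}-2at.$$

We have $g(0)=0$ and $g''(t)=(r-1)\big(\lambda'(a+t)-\lambda'(a-t)\big)\ge0$. Thus $F$ first decreases and then increases, with either phase possibly absent. Since $F(\infty)=1\le F(0)$,

$$F(t)\le F(0)\qquad\text{for all }t\ge0.\tag{6}$$

This forces $g'(0)\le0$, that is, $(r-1)\lambda(a)\le a$.

Let $P_\mu=\mathcal N(\mu,1)$ and $\ell_\mu(x)=\nu(x)/\phi(x-\mu)$. Up to an additive constant,

$$\log\ell_\mu(x)=(r-1)\log\Phi(a+|x|)-a|x|-\mu x.$$

The first two terms form a strictly concave, decreasing function of $|x|$. Hence $\ell_\mu$ is strictly log-concave, and its superlevel sets are intervals.

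We claim that every Borel set $J$ satisfies

$$\int_J\nu\le1-\big(1-P_\mu(J)\big)^r.\tag{7}$$

By the Neyman–Pearson lemma, it suffices to check the superlevel sets of $\ell_\mu$.

For $\mu=a$, the function $\ell_a$ decreases on the negative axis and hence everywhere. We may therefore take $J=(-\infty,t)$, for which the right side of (7) is $1-\Phi(a-t)^r$. If $t\le0$, the left side has the same value. If $t>0$, the left side is $1-2\Phi(a)^r+\Phi(a+t)^r$, and (7) follows from (6). The case $\mu=-a$ is symmetric.

For intermediate $\mu$ and an interval $J$, the function $\mu\mapsto P_\mu(J)$ is unimodal. Thus $P_\mu(J)\ge\min\{P_a(J),P_{-a}(J)\}$, and (7) follows from the extreme cases.

The right side of (7) equals $\int_{1-u}^1rt^{r-1}\,dt$ with $u=P_\mu(J)$. The second fact therefore applies to $\ell_\mu(Z)$ and $rT^{r-1}$. Drawing $T$ conditionally on $\ell_\mu(Z)$ gives the required coupling. $\square$

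**Proof of Theorem 2.** Put $a=d_{12}/2$ and $b=d_{21}/2$. As in the proof of Theorem 1, $X$ arises from independent variables

$$Z_1\sim\mathcal N(\mu_1(s_2),1),\qquad Z_2\sim\mathcal N(\mu_2(s_1),1)$$

by rescaling and adding constants, cis-effects and a shared Gaussian vector. The extreme values of $\mu_1$ and $\mu_2$ are $\pm a$ and $\pm b$.

*Upper bound.* Let $\rho=\Phi(a)\Phi(b)$. If $\rho<1/2$, enlarge the bounds $a$ and $b$ until $\rho=1/2$, which leaves (1) unchanged. Choose $r_1,r_2>1$ with $\Phi(a)^{r_1}=\Phi(b)^{r_2}=\rho$. Then $1/r_1+1/r_2=1$.

For each $s$, Lemma 5 provides independent pairs $(Z_1,T_1)$ and $(Z_2,T_2)$. It also provides functions $\nu_1,\nu_2$ of integral $2(1-\rho)$ that do not depend on $s$.

Given $T_1$, the event $T_2^{r_2}<T_1^{r_1}$ has probability $T_1^{r_1-1}$. On this event, the subdensity of $Z_1$ is therefore at least $\nu_1/r_1$. Thin the event until equality holds. The resulting subkernel respects the order $(1,2)$.

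The complementary event likewise gives a subkernel that respects $(2,1)$ and has $Z_2$-marginal $\nu_2/r_2$. The two events are disjoint. Transforming to $X$ shows that $P$ dominates an orderable kernel of mass $2(1-\rho)$. Lemma 1(c) gives $\mathrm{FF}(P)\le2\rho-1$.

*Lower bound.* Return to the original $a$ and $b$. We may assume that both are positive, since otherwise (1) is zero. In the equality case the shared vector vanishes, so $Z_i$ is a function of $(X_i,S_i)$.

Draw each genotype uniformly from two values that attain its extreme trans-effects, and guess using the signs of $Z_1$ and $Z_2$. Both guesses succeed with probability $\Phi(a)\Phi(b)$. Lemma 2 gives the matching bound. $\square$

**Proof of Theorem 3.** (a) Choose $b>0$, depending only on $B$ and $\mathrm{Cov}(E)$, so that clipping every genetic effect to $[-b,b]$ meets the condition of Theorem 1. An acyclic population generates the clipped network.

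By Hoeffding's inequality, clipping changes a patient's data with probability at most $2me^{-b^2/(2h^2)}$. A successful test on $N$ patients thus requires

$$0.9\le2mN\,e^{-b^2/(2h^2)}.$$

If $h\sqrt k\le b$, clipping changes nothing and no sample size suffices. Both claims follow for small $c$.

(b) The variable $X_i-\sum_{l\ne j}A_{il}\theta_l(S_l)$ equals $A_{ij}\theta_j(S_j)$ plus Gaussian noise of fixed variance. Choose $R$ so that it predicts the sign of $\theta_j$ with probability at least $0.9$ whenever $|\theta_j|\ge R$, and likewise with $i$ and $j$ exchanged.

Retain the patients with $|\theta_i|,|\theta_j|\ge R$. Their genotypes remain independent across genes, and the two signs remain fair. Joint success has probability at least $0.8$ under the network and, by Lemma 2, at most $0.5$ under any acyclic population. A fixed number of retained patients therefore suffices for a binomial test. The test does not reject if too few patients are retained.

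It remains to bound the retention probability. Let $L=\lceil8R^2/h^2\rceil$, which is at most $k$ for large $C$. Split a gene's variants into $L$ groups, each of size at least $k/(2L)$.

By the Paley–Zygmund inequality and symmetry, each group sum is at least half its standard deviation with probability at least $3/32$. If this happens in every group, the genetic effect is at least $h\sqrt{L/8}\ge R$. A patient is therefore retained with probability at least $(3/32)^{2L}$, so $e^{C/h^2}$ patients suffice. $\square$
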